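\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\conv}{conv}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\bullet$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On the borderline case of the circuit number condition for coercivity of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
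\maketitle

\begin{abstract}
Consider a polynomial whose Newton polytope at infinity is a simplex, with positive even vertex terms and exactly one further term $bx^{\alpha^\star}$ on the facet opposite the origin. A circuit number decides its coercivity unless $b$ lies exactly at the threshold. We show that this borderline case is universal. If the lower-order terms depend affinely on $m$ parameters, then the set of parameters giving a coercive polynomial can be any convex semialgebraic subset of $\R^m$, closed or not, already in degree six when the number of variables is unrestricted. For $m\ge2$ and unrestricted degree we determine where universality begins: all such sets occur if and only if at least $m$ variables are absent from $x^{\alpha^\star}$. If no variable is absent, the closure of the parameter set is cut out by finitely many convex quadratic inequalities. We also prove, for $m\ge 2$, that general affine families of polynomials realize all convex semialgebraic subsets of $\R^m$ with $m+1$ variables and not with fewer.
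\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial $f\in\R[x]=\R[x_1,\dots,x_n]$ is \emph{coercive} if all its sublevel sets are bounded. This property guarantees that $f$ attains its infimum, and it is used to prove global invertibility of polynomial maps \cite{BS2}. Bajbar and Stein \cite{BS} gave necessary and sufficient conditions for it in terms of Newton polytopes and circuit numbers. Their necessary inequalities are weak and their sufficient inequalities are strict, so a borderline case remains. Bajbar and Sekiguchi \cite[Th.~2.6]{BSe} closed this gap for circuit polynomials by showing that equality excludes coercivity. They also proposed to study how the cone of coercive polynomials differs from the cones of non-negative polynomials and of sums of squares. Here we ask how far their characterization can be extended when lower-order terms and further variables are added to the circuit.

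The results are proved in Section \ref{sec:main}. Theorem \ref{thm:univ} shows that every convex semialgebraic set is the set of coercive members of an affine family of polynomials, and that the whole family can be kept in the borderline case of a single circuit. A characterization of coercivity in that case must therefore be able to express every convex semialgebraic condition. Corollary \ref{cor:zero} shows that much less can happen if the circuit involves all variables: up to closure, convex quadratic inequalities suffice. Theorem \ref{thm:sharp}, the main result, locates the transition. For $m\ge2$ parameters and unrestricted degree, universality holds exactly when at least $m$ variables lie outside the circuit. For general families it holds exactly when there are at least $m+1$ variables. Section \ref{sec:fin} contains consequences and open questions.

Among earlier results, the closest are the following. One borderline instance is settled by a linear change of coordinates in \cite[Exs.~3.13 and 4.5]{BS2}. Ahmadi and Zhang \cite[Th.~3.1]{AZ} proved that testing coercivity is NP-hard; their instances are homogeneous quartics, so lower-order terms play no role there. Scheiderer \cite{Sch} proved that some convex semialgebraic sets, including cones of non-negative polynomials, have no semidefinite representation. We use the word universality in the spirit of Mn\"ev \cite{Mn}, and we know of no earlier theorem of this kind for coercivity. The idea that asymptotic values lie on uniruled varieties, which enters our lower bounds, is familiar from Jelonek's work on polynomial maps \cite{Jel}.

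We now fix terminology, following \cite{BS,BSe}. The \emph{Newton polytope at infinity} of $f$ is the convex hull of the origin and the exponent vectors of $f$. Its \emph{gem} is the union of the faces that miss the origin. An exponent vector of $f$ that lies on the gem but is not a vertex is \emph{gem degenerate}. In the simplest degenerate situation the terms on the gem are
\begin{equation}\label{eq:g}
g(x)=\sum_{i=1}^n a_ix_i^{2k_i}+b\,x^{\alpha^\star},\qquad a_i>0,\quad k_i\in\N,\quad b\ne0,
\end{equation}
where $\alpha^\star\in\N_0^n$ has at least two nonzero entries and the barycentric coordinates $\lambda_i:=\alpha_i^\star/(2k_i)$ sum to one. The \emph{circuit number} \cite{IdW} of $g$ is
\[
\Theta:=\prod_{\lambda_i>0}(a_i/\lambda_i)^{\lambda_i}.
\]
Put $\bar b:=-b$ if $\alpha^\star\in2\N_0^n$ and $\bar b:=|b|$ otherwise. A polynomial is \emph{of lower order} if each of its exponent vectors $\beta$ satisfies $\sum_i\beta_i/(2k_i)<1$.

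\begin{theorem}[Circuit number condition]\label{thm:known}
Let $g$ be as in \eqref{eq:g} and let $R$ be of lower order.
\begin{itemize}
\item[(a)] {\rm\cite[Ths.~2.29 and 3.4]{BS}} The polynomial $g+R$ is coercive if $\bar b<\Theta$, and it is not coercive if $\bar b>\Theta$.
\item[(b)] {\rm\cite[Th.~2.6]{BSe}} If $\bar b=\Theta$ and $\alpha^\star$ has no zero entry, then $g$ is not coercive.
\end{itemize}
\end{theorem}

\begin{definition}[Borderline family]
An \emph{affine family} $F$ with $m$ parameters consists of the polynomials $F_c=F_0+c_1h_1+\dots+c_mh_m$, $c\in\R^m$, for fixed $F_0,h_1,\dots,h_m\in\R[x]$. Its \emph{coercivity region} is
\[
\cC(F):=\{c\in\R^m\mid F_c\text{ is coercive}\}.
\]
We call $F$ a \emph{borderline family} if there is a polynomial $g$ as in \eqref{eq:g} with $\bar b=\Theta$ such that $F_c-g$ is of lower order for all $c$. The \emph{defect} $\delta$ of the family is the number of zero entries of $\alpha^\star$.
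\end{definition}

Thus the defect is the codimension, within the gem, of the smallest face containing $\alpha^\star$. Every coercivity region is convex, and it is semialgebraic by the Tarski--Seidenberg theorem. We use standard facts on semialgebraic sets and Nash (that is, analytic semialgebraic) maps from \cite{BCR}. The norm $\|\cdot\|$ is Euclidean.

The lower bounds need some results on complex varieties. An irreducible variety $W$ is \emph{uniruled} if there is a dominant rational map $E\times\PP^1\dashrightarrow W$ with $\dim E=\dim W-1$. A general point of $W$ then lies on a rational curve in $W$. The \emph{gonality} of an irreducible curve is the least degree of a nonconstant rational function on it. It is at most the degree of the curve, and the image of a curve under a nonconstant morphism has no larger gonality (see \cite[Sec.~1]{BDELU}). By \emph{B\'ezout's inequality} \cite{Hei}, the degrees of the irreducible components of the zero set of at most $m$ polynomials of degree at most two sum to at most $2^m$.

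\begin{theorem}[Elimination of indeterminacy \cite{Hir}]\label{thm:hir}
For every rational map $\phi:X\dashrightarrow\PP^N$ on a smooth irreducible complex variety there is a composition $\pi:\tilde X\to X$ of blow-ups with smooth centres such that $\phi\circ\pi$ extends to a morphism on $\tilde X$.
\end{theorem}

\begin{theorem}[Covering gonality, \mbox{\cite[Cor.~1.11]{BDELU}}]\label{thm:gon}
Let $m\ge2$ and let $Y\subseteq\PP^m$ be a smooth hypersurface of degree $D\ge m+1$. If a general point of $Y$ lies on an irreducible curve in $Y$ of gonality at most $\gamma$, then $\gamma\ge D-m+1$.
\end{theorem}

\section{Main results}\label{sec:main}

The construction uses two standard tools, which we prove in the form needed. The first is a {\L}ojasiewicz-type bound whose exponent does not depend on the parameter.

\begin{lemma}\label{lem:exp}
Let $\phi:\R^m\times(0,\infty)\to\R$ be semialgebraic. There is an $N\in\N$ such that, for every $c$ and all $r$ beyond a bound depending on $c$, either $\phi(c,r)=0$ or $|\phi(c,r)|\ge r^{-N}$.
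\end{lemma}

\proof Describe the graph of $\phi$ by sign conditions on finitely many polynomials in $(c,r,y)$, and let $d$ be the sum of their degrees. Fix $c$, and let $P(r,y)$ be the product of those polynomials that remain nonzero after substituting $c$. All signs are constant near a point with $P\ne0$. Since the graph of $\phi(c,\cdot)$ has no interior point, $P$ vanishes on it. Write $P=y^l(P_0(r)+yP_1(r,y))$ with $P_0\neq0$. If $r\ge1$ and $y=\phi(c,r)$ satisfies $0<|y|\le1$, then $|P_0(r)|\le Cr^d|y|$, where $C$ depends only on $c$. As $|P_0(r)|$ is bounded away from zero for large $r$, we may take $N=d+1$.
\qed

The second tool is a rational univariate representation (cf.\ \cite{Rou}) with parameters. It is related to Motzkin's description of semialgebraic sets as projections of hypersurfaces \cite{Mot}.

\begin{lemma}\label{lem:rur}
Let $Z\subseteq\R^m\times\R^l$ be semialgebraic with finite fibres $Z_w\subseteq\R^l$, $w\in\R^m$. Then there are $\Delta\in\R[w]\setminus\{0\}$, $E\in\R[w,\theta]^l$ and a polynomial $G\in\R[w,\theta]$, monic in the single variable $\theta$, such that
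\[
Z_w=\{E(w,\theta)/\Delta(w)\mid\theta\in\R,\ G(w,\theta)=0\}\qquad\text{whenever }\Delta(w)\ne0.
\]
\end{lemma}

\proof Write $Z$ as a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_r>0\}$ with a common $r$. Replacing $Q_i>0$ by $y_i^2Q_i=1$, with new variables $y_i$, exhibits $Z$ as a coordinate projection of a real algebraic set that still has finite fibres over $\R^m$. So we may assume that $Z$ is algebraic.

Let $I\subseteq\R[w,z]$ be its vanishing ideal and let $A:=\R(w)[z]/(I)$. The projection of $Z$ to the coordinates $(w,z_i)$ has empty interior, so $I$ contains a nonzero polynomial in $(w,z_i)$ for each $i$. Hence $A$ has finite dimension over $\R(w)$. It is reduced, being a localization of a reduced ring. By the primitive element theorem for reduced finite algebras in characteristic zero, $A\cong\R(w)[\theta]/(G)$ with $G$ monic. Multiplying the primitive element by a nonzero polynomial in $w$, we achieve $G\in\R[w,\theta]$.

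The isomorphism and its inverse are given by finitely many polynomials over $\R(w)$. Finitely many polynomial identities express that they are well defined and mutually inverse. Let $\Delta$ be a common denominator of all coefficients involved. At a point $w$ with $\Delta(w)\neq0$ these data specialize to a bijection $\theta\mapsto E(w,\theta)/\Delta(w)$ from the real roots of $G(w,\cdot)$ onto $Z_w$.
\qed

A convex set that is not closed need not be an intersection of half-spaces. We therefore exhaust it by compact sets $S_t$ and let a polynomial test the supporting inequalities of $S_t$ at distance about $t$ from the origin. Coercivity ignores failures of this test for bounded $t$.

\begin{proposition}\label{prop:constr}
Let $m\ge1$ and let $K\subseteq\R^m$ be convex and semialgebraic. There is an affine family $F$ in the variables $(t,s)\in\R\times\R^m$ such that $F_c$ is coercive for $c\in K$ and unbounded below on $\R\times[-1,1]^m$ for $c\notin K$.
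\end{proposition}

\proof For $K=\emptyset$ take $F_c=t$. Otherwise fix $c^0\in K$.

\emph{Step 1: exhaustion.} Write $K$ as a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_r>0\}$. For $t>1$ let $S_t$ be the union of $\{c^0\}$ and the corresponding sets
\[
\{\|c\|\le t,\ P=0,\ Q_1\ge1/t,\dots,Q_r\ge1/t\}.
\]
Then $\conv S_t$ is a compact subset of $K$, and each point of $K$ lies in $S_t$ for all large $t$. The support function $h(t,u):=\max_{c\in S_t}\langle u,c\rangle$ is semialgebraic, and it is continuous in $u$. Let $u_1,\dots,u_{2m}:\R^{m-1}\to\R^m$ be the maps that insert $1$ or $-1$ as one of the $m$ coordinates. For $(t,v)\in\Omega:=(1,\infty)\times(-1,1)^{m-1}$ put
\[
\ell_j(c;t,v):=h(t,u_j(v))-\langle u_j(v),c\rangle .
\]
These functions have two properties.
\begin{itemize}
\item[(i)] If $c\in K$, then for all large $t$ we have $\ell_j(c;t,v)\ge0$ for all $j$ and $v$.
\item[(ii)] If $c\notin K$, then for every $t>1$ there is a $j$ such that $\ell_j(c;t,\cdot)$ is negative on a nonempty open subset of $(-1,1)^{m-1}$.
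\end{itemize}
For (ii), separate $c$ strictly from $\conv S_t$ by a vector of maximum norm one and use continuity in $u$.

\emph{Step 2: a hypersurface.} Apply Lemma \ref{lem:rur} with $w=(t,v)$ to the set $Z$ whose fibre over $w\in\Omega$ consists of the points $(u_j(v),h(t,u_j(v)))$, $1\le j\le2m$, and whose other fibres are empty. Write $E=(U,H)$ accordingly and define
\[
p_c:=\Delta\cdot(H-\langle U,c\rangle),\qquad \mathcal N_c:=\{(w,\theta)\mid G(w,\theta)=0,\ p_c(w,\theta)<0\}.
\]
If $\Delta(w)=0$, then $p_c(w,\cdot)=0$. If $\Delta(w)\ne0$ and $w\notin\Omega$, then $G(w,\cdot)$ has no real root. If $\Delta(w)\ne0$ and $w\in\Omega$, then the values of $p_c(w,\cdot)$ at the real roots are exactly the numbers $\Delta(w)^2\ell_j(c;w)$. In particular $\mathcal N_c\subseteq\Omega\times\R$.

Since $G$ is monic, its roots over $\Omega$ satisfy $|\theta|\le Ct^l$ for some $C>0$ and $l\in\N$. Substitute $\theta=Ct^ls_m$, put $s=(v,s_m)$, and keep the names $G$, $p_c$, $\mathcal N_c$. Now
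\begin{equation}\label{eq:strip}
\mathcal N_c\subseteq(1,\infty)\times[-1,1]^m\qquad\text{for all }c .
\end{equation}
By (i), $\mathcal N_c$ is bounded for $c\in K$. By (ii), it is unbounded for $c\notin K$, because $\Delta(t,\cdot)$ vanishes identically for only finitely many $t$.

\emph{Step 3: a penalty term.} With $z=(t,s)$ and $\rho:=1+\|z\|^2$ we set
\[
F_c:=\rho^NG^2+\rho^Mp_c+\rho ,
\]
choosing first $M$ and then $N$. Let $N_1$ be the exponent of Lemma \ref{lem:exp} for
\[
\phi_1(c,r):=\min\big(\{0\}\cup\{p_c(z)\mid \|z\|=r,\ G(z)=0\}\big),
\]
and let $M:=N_1+2$. If $c\notin K$, there are arbitrarily large $r$ with $\phi_1(c,r)<0$, and hence with $\phi_1(c,r)\le-r^{-N_1}$. The corresponding minimizers lie in $\mathcal N_c$ and satisfy $F_c\le-\rho^2+\rho$. By \eqref{eq:strip}, $F_c$ is unbounded below on $\R\times[-1,1]^m$.

Next let $N_2$ be the exponent of Lemma \ref{lem:exp} for
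\[
\phi_2(c,r):=\min\big(\{1\}\cup\{G(z)^2\mid\|z\|=r,\ \rho^Mp_c(z)\le-1\}\big),
\]
let $d$ bound the degrees of all $p_c$, and let $N:=N_2+M+d+1$. Fix $c\in K$. Since $\mathcal N_c$ is bounded, compactness gives $\phi_2(c,r)>0$ for large $r$, and hence $\phi_2(c,r)\ge r^{-N_2}$. So for large $\|z\|$ either $\rho^Mp_c>-1$ or $\rho^NG^2\ge\rho^{M+d+1}\ge\rho^M|p_c|$. In both cases $F_c(z)\ge\|z\|^2$, and $F_c$ is coercive.
\qed

\begin{theorem}[Universality]\label{thm:univ}
Let $m\ge1$. Every convex semialgebraic set $K\subseteq\R^m$ is the coercivity region of each of the following:
\begin{itemize}
\item[(a)] an affine family in $m+1$ variables;
\item[(b)] a borderline family of defect $m$ in $m+2$ variables;
\item[(c)] an affine family of degree four in which $c$ enters only the terms of degree at most one;
\item[(d)] a borderline family of degree six.
\end{itemize}
In (a) and (b) the degree depends on $K$. In (c) and (d) the number of variables does.
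\end{theorem}

\proof The family $F$ of Proposition \ref{prop:constr} proves (a).

(b) Choose $2k$ larger than the degrees of all $F_c$ and consider
\begin{equation}\label{eq:pad}
(y^k-t^k)^2+s_1^{2k}+\dots+s_m^{2k}+F_c(t,s).
\end{equation}
Here $\alpha^\star=(k,k,0,\dots,0)$ and $\bar b=\Theta=2$, so this is a borderline family of defect $m$. For $c\in K$, an upper bound on \eqref{eq:pad} bounds first $(t,s)$ and then $y$. For $c\notin K$, \eqref{eq:pad} is unbounded below on the set where $y=t$ and $s\in[-1,1]^m$.

(c) We use the usual devices of introducing variables for monomials and of repeated squaring. Denote the variables of $F$ by $x$, and let $d\ge2$ bound the degrees of all $F_c$. Put $\nu(x):=(x^\gamma)_{1\le|\gamma|\le d}$ and write $F_c=L_c\circ\nu$, with $L_c(z)$ affine in $z$ and in $c$. For each $\gamma$ with $2\le|\gamma|\le d$ choose $i=i(\gamma)$ with $\gamma_i>0$, and put $Q_\gamma(z):=z_\gamma-z_{e_i}z_{\gamma-e_i}$. For $x(z):=(z_{e_1},\dots,z_{e_{m+1}})$, induction on $|\gamma|$ gives
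\begin{equation}\label{eq:ver}
\|z-\nu(x(z))\|\le C(1+\|z\|)^d\max_\gamma|Q_\gamma(z)|.
\end{equation}
In the variables $v=(z,X,T_0,\dots,T_d)$, where $X$ is indexed like $z$, define the quartic
\begin{align*}
\Psi_c(v):={}&(T_0-\|z\|^2)^2+\sum_{j=1}^d(T_j-T_{j-1}^2)^2+\|X-T_dz\|^2\\
&+\sum_{|\gamma|\ge2}(X_\gamma-z_{e_i}X_{\gamma-e_i})^2+L_c(z).
\end{align*}
For $z=\nu(x)$ all squares can be made zero. So $\Psi_c$ is unbounded below for $c\notin K$.

Let $c\in K$, and suppose that $\Psi_c$ is bounded above along a sequence with $\|v\|\to\infty$. Then $r:=\|z\|\to\infty$, since a bound on $z$ would bound all squares and thus all variables. Each squared expression is $O(r^{1/2})$. Consequently $T_d/r^{2^{d+1}}\to1$ and $T_dQ_\gamma(z)=O(r^{3/2})$. Since $2^{d+1}>d+3/2$, \eqref{eq:ver} yields $z-\nu(x(z))\to0$. Hence $\|x(z)\|\to\infty$ and $\Psi_c\ge L_c(z)=F_c(x(z))+o(1)\to\infty$, a contradiction.

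(d) With a new variable $u$ put $B_c(u,v):=\Psi_c(v)+(u-\|v\|^2)^2$, and consider
\begin{equation}\label{eq:sextic}
(y^2-t^3)^2+(u^3-t)^2+\sum_iv_i^6+t\,B_c(u,v).
\end{equation}
This is $g=y^4+t^6+u^6+\sum_iv_i^6-2y^2t^3$ plus a polynomial of degree at most five in $(t,u,v)$, so it is a borderline family. For $c\notin K$ let $\Psi_c(v)\to-\infty$, and set $u=\|v\|^2$, $t=u^3$, $y=t^{3/2}$. Then \eqref{eq:sextic} is at most $t(1+\Psi_c(v))$, which tends to $-\infty$.

For $c\in K$ the set $\{B_c\le1\}$ is compact. We split a sublevel set of \eqref{eq:sextic} into three parts. Where $t\le0$, the term $-2y^2t^3$ is non-negative and the pure powers in $g$ dominate the lower-order terms. Where $t\ge0$ and $B_c\ge1$, the four summands of \eqref{eq:sextic} are non-negative and the last is at least $t$; this bounds $t$ and then the other variables. Where $t\ge0$ and $B_c\le1$, the point $(u,v)$ is bounded and \eqref{eq:sextic} is at least $(y^2-t^3)^2+t^2-C(1+t)$. All three parts are bounded.
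\qed

The family \eqref{eq:pad} satisfies the weak versions of both the linear and the posynomial sufficient conditions of \cite[Ths.~2.2 and 2.4]{BSe}. Any slight reduction of $|b|$ makes every member coercive.

We turn to lower bounds. Let $\cQ$ be the complex affine space of polynomials $q(c)$, $c\in\CC^m$, of degree at most two with $q(0)=1$.

\begin{definition}
A compact set $\Lambda\subseteq\cQ$ of real concave polynomials \emph{describes} $K\subseteq\R^m$ if
\[
\{c\mid q(c)>0\text{ for all }q\in\Lambda\}\ \subseteq\ K\ \subseteq\ \{c\mid q(c)\ge0\text{ for all }q\in\Lambda\}.
\]
For $m\ge2$, a subset of $\cQ$ is \emph{thin} if it is covered by finitely many irreducible varieties, each of which has dimension at most $m-2$ or is uniruled of dimension $m-1$.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $m\ge2$, let $X$ be a smooth irreducible complex variety of dimension at most $m$, and let $S\subsetneq X$ be a point or a closed subvariety isomorphic to a projective space. For a rational map $\phi:X\dashrightarrow\cQ$, the set of limits of $\phi$ along sequences in its domain that converge to points of $S$ is thin.
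\end{lemma}

\proof Embed $\cQ$ in a projective space and let $\tilde\phi=\phi\circ\pi$ be the morphism of Theorem \ref{thm:hir}. As $\pi$ is proper and surjective, all the limits lie in $\tilde\phi(\pi^{-1}(S))$. Each exceptional prime divisor of $\pi$ is birational to a projective bundle with fibres of positive dimension. The part of $\pi^{-1}(S)$ outside these divisors is isomorphic to an open subset of $S$. So $\pi^{-1}(S)$ is covered by finitely many irreducible varieties of dimension at most $m-1$, each a point or birational to a product with $\PP^1$. If the image of one of them has dimension $m-1$, then its closure is uniruled.
\qed

The next theorem shows that the variables inside the circuit, however many there are, contribute only one dimension.

\begin{theorem}[Description by quadrics]\label{thm:quad}
Let $F$ be an affine family with $m$ parameters in $n$ variables such that $0$ is an interior point of $\cC(F)$.
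\begin{itemize}
\item[(a)] If $m\ge2$ and $n\le m$, then a thin set describes $\cC(F)$.
\item[(b)] If $m\ge2$ and $F$ is a borderline family of defect $\delta<m$, then a thin set describes $\cC(F)$.
\item[(c)] If $F$ is a borderline family of defect zero, then a set of at most $2^n$ polynomials describes $\cC(F)$.
\end{itemize}
\end{theorem}

\proof Fix $\epsilon>0$ with $\pm\epsilon e_i\in\cC(F)$ for all $i$.

(a) Let $\phi(x)\in\cQ$ be the affine function $c\mapsto F_c(x)/F_0(x)$. The polynomials $F_{\pm\epsilon e_i}$ are positive for large real $x$, so $\phi$ is bounded there. The set $\Lambda$ of its limits along real sequences with $\|x\|\to\infty$ is therefore compact. It is thin by Lemma \ref{lem:thin}, with $X=\PP^n$ and $S$ the hyperplane at infinity. Its elements are non-negative on $\cC(F)$. If they are all positive at $c$, then $F_c/F_0$ has a positive lower bound near infinity, so $F_c$ is coercive.

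We prove (b) and (c) together. Let $p:=n-\delta\ge2$, and number the variables so that $\alpha_i^\star>0$ exactly for $i\le p$.

\emph{Step 1: the zeros of $g$.} We have
\[
|b\,\xi^{\alpha^\star}|=\prod_{i\le p}\big(a_i\xi_i^{2k_i}/\lambda_i\big)^{\lambda_i}.
\]
By the weighted arithmetic-geometric mean inequality, $g\ge0$ on $\R^n$. At a zero $\xi\ne0$ of $g$ we have $\xi_i=0$ for $i>p$, and the numbers $a_i\xi_i^{2k_i}/\lambda_i$, $i\le p$, have a common value $\kappa>0$. So the set $\Xi$ of zeros with $|\xi_1|=1$ has at most $2^p$ elements. Near $\xi^0\in\Xi$ put $\xi_i=\xi_i^0\exp(s_i/(2k_i))$ for $i\le p$ and $\xi_i=0$ for $i>p$. Then
\[
g=\kappa\Big(\sum_i\lambda_ie^{s_i}-e^{\sum_i\lambda_is_i}\Big)
=\frac\kappa2\Big(\sum_i\lambda_is_i^2-\Big(\sum_i\lambda_is_i\Big)^2\Big)+O(\|s\|^3).
\]
The quadratic part is a variance, so it is positive definite on $\{s_1=0\}$. Hence the Hessian $2H$ of $g$ at $\xi^0$ with respect to $\eta:=(\xi_2,\dots,\xi_p)$ is positive definite.

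\emph{Step 2: charts at infinity.} Let $d$ be a common multiple of the $2k_i$ and let $w_i:=d/(2k_i)$. For $\tau>0$ and $x_i=\tau^{-w_i}\xi_i$ we have
\[
\Phi_c:=\tau^dF_c(x)=g(\xi)+\tau P_c(\tau,\xi)
\]
with an affine family of polynomials $P_c$. Given a sequence with $\|x\|\to\infty$, normalize by $\sum_i\xi_i^{2k_i}=1$ and pass to a subsequence along which $\xi$ converges. Then $\tau\to0$. If $g$ is positive at the limit, then $F_c(x)\to\infty$ for every $c$. Otherwise we can renormalize so that $\xi\to\xi^0\in\Xi$ with $\xi_1=\xi_1^0$. Only sequences of this last kind can violate coercivity.

Fix $\xi^0\in\Xi$ and set $\xi_1=\xi_1^0$. Regard $\Phi_c$ as a polynomial in $\eta$ and in
\[
\sigma:=(\tau,\xi_{p+1},\dots,\xi_n)\in\R^{\delta+1}.
\]
From now on $\sigma\to0$ is understood with $\tau>0$. Since $|x_1|=\tau^{-w_1}$, for $c\in\cC(F)$ we have $\Phi_c>0$ whenever $\tau>0$ is small.

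\emph{Step 3: elimination of $\eta$.} By Step 1, the equations $\nabla_\eta\Phi_0=0$ define a complex variety that is smooth of dimension $\delta+1$ at $(\sigma,\eta)=(0,\eta^0)$, where $\eta^0=(\xi_2^0,\dots,\xi_p^0)$. Let $X$ be the smooth locus of its component through this point. Near the point, the real part of $X$ is the graph of an analytic map $\eta(\sigma)$. Consider the regular functions
\[
\mu:=\Phi_0|_X,\qquad u_c:=(\Phi_c-\Phi_0)|_X,\qquad v_c:=\big(\nabla_\eta(\Phi_c-\Phi_0)\big)|_X,
\]
evaluated at $(\sigma,\eta(\sigma))$. For small $\sigma$ we have $\mu>0$. The functions $u_c$ and $v_c$ are linear in $c$ and tend to zero with $\sigma$. Define
\[
q_\sigma(c):=1+\frac{u_c}{\mu}-\frac{v_c^\top H^{-1}v_c}{4\mu},\qquad y_c:=-\tfrac12H^{-1}v_c .
\]
Then $q_\sigma$ is a real concave element of $\cQ$, and its coefficients are rational functions on $X$. The Hessian of $\Phi_c$ in $\eta$ at $(0,\eta^0)$ is $2H$ for every $c$. Taylor's formula in $\eta$ gives, for fixed $c$ and $(\sigma,y)\to0$,
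\begin{align}
\Phi_c(\sigma,\eta(\sigma)+y)&=\mu+u_c+v_c^\top y+y^\top Hy+o(\|y\|^2)\notag\\
&=\mu\,q_\sigma(c)+(y-y_c)^\top H(y-y_c)+o(\|y\|^2).\label{eq:taylor}
\end{align}

For $c=\pm\epsilon e_i$ the left-hand side is positive. Taking $y=0$ shows $|u_c|\le\mu$. Taking $y=y_c$ then shows $(1+o(1))\,v_c^\top H^{-1}v_c\le8\mu$. By linearity,
\begin{equation}\label{eq:O}
u_c=O(\mu),\qquad\|v_c\|^2=O(\mu),\qquad\|y_c\|^2=O(\mu)\qquad\text{for every }c .
\end{equation}
So $q_\sigma$ stays bounded as $\sigma\to0$, and the set $\Lambda(\xi^0)$ of its limit points is compact. Let $\Lambda$ be the union of these sets over $\xi^0\in\Xi$.

\emph{Step 4: $\Lambda$ describes $\cC(F)$.} If $c\in\cC(F)$, then \eqref{eq:taylor} at $y=y_c$ and \eqref{eq:O} give $q_\sigma(c)+o(1)>0$. Hence $q(c)\ge0$ for all $q\in\Lambda$.

Conversely, let $q(c)>0$ for all $q\in\Lambda$. In each chart, $q_\sigma(c)$ then has a positive lower bound for small $\sigma$. By \eqref{eq:O}, $\|y\|^2\le2\|y-y_c\|^2+O(\mu)$. Therefore \eqref{eq:taylor}, applied to $c$ and to $0$, yields constants $\epsilon',\epsilon''>0$ with
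\[
\Phi_c\ \ge\ \epsilon'(\mu+\|y\|^2)\ \ge\ \epsilon''\Phi_0
\]
for small $(\sigma,y)$. So $F_c\ge\epsilon''F_0\to\infty$ along the sequences singled out in Step 2, and $F_c$ is coercive.

In case (b) we have $\dim X\le m$, so $\Lambda$ is thin by Lemma \ref{lem:thin}. In case (c), $X$ is a smooth curve. A rational function on it has only one limit at a given point, so $|\Lambda|\le|\Xi|\le2^n$.
\qed

Part (c) says what happens when arbitrary lower-order terms are added to the circuit polynomial of Theorem \ref{thm:known}(b).

\begin{corollary}[Defect zero]\label{cor:zero}
Let $F$ be a borderline family of defect zero in $n$ variables with $\cC(F)\ne\emptyset$. Then the closure of $\cC(F)$ is the intersection of an affine subspace with at most $2^n$ sets $\{q\ge0\}$, where each $q$ is concave of degree at most two.
\end{corollary}

\proof The claim is clear if $\cC(F)$ is a point. Otherwise restrict the parameters to the affine hull of $\cC(F)$, move a relative interior point to the origin, and apply Theorem \ref{thm:quad}(c). If $q(c)\ge0$ for all $q\in\Lambda$, then $q(sc)\ge1-s>0$ for $0\le s<1$. So $c$ lies in the closure of $\cC(F)$.
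\qed

\begin{example}\label{ex:small}
The borderline family
\[
(x^2-y^2)^2+c_1x(x^2-y^2)+c_2x^2=\big(x^2-y^2+\tfrac{c_1}2x\big)^2+\big(c_2-\tfrac{c_1^2}4\big)x^2
\]
has defect zero and coercivity region $\{4c_2>c_1^2\}$. So linear inequalities do not suffice in Corollary \ref{cor:zero}.

The family $(y^2-x^3)^2+c_1x^3+c_2x^2+x$ also has defect zero. A member is coercive exactly when $c_1x^3+c_2x^2+x\to+\infty$ as $x\to+\infty$. The region is $\{c_1>0\}\cup\{c_1=0,\ c_2\ge0\}$, which is neither open nor closed.

Finally, $(y^5-t^5)^2+s^{10}+t^4(s^4+c_1s+c_2)+t^2$ has defect one. It is coercive exactly when $s^4+c_1s+c_2\ge0$ on $\R$, that is, when $256c_2^3\ge27c_1^4$. The boundary of this region is an irreducible quartic curve, so Corollary \ref{cor:zero} does not extend to defect one.
\end{example}

It remains to exhibit a convex body that is not the envelope of a thin set of quadrics.

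\begin{lemma}\label{lem:ball}
Let $m\ge2$, let $D\ge2^m+m$ be even, and let
\[
\mathcal B_D:=\{c\in\R^m\mid c_1^D+\dots+c_m^D\le1\}.
\]
No thin set describes a set whose closure is $\mathcal B_D$.
\end{lemma}

\proof Suppose that a thin set $\Lambda$ does, and let $W_1,\dots,W_r$ be varieties covering it as in the definition. All $q\in\Lambda$ are non-negative on $\mathcal B_D$. The set where all of them are positive is open and lies in $\mathcal B_D$. So every point of $\partial\mathcal B_D$ is a zero of some $q\in\Lambda$.

Let $Y:=\{c\in\CC^m\mid\sum_ic_i^D=1\}$. Its projective closure is smooth and irreducible. We will find a curve in $Y$ of gonality at most $2^m$ through a general point. Since $2^m<D-m+1$, this contradicts Theorem \ref{thm:gon}.

\emph{Step 1: the envelope equations.} The real concave elements of $\bigcup_iW_i$ that are non-negative on $\mathcal B_D$ form a semialgebraic set $\Lambda'\supseteq\Lambda$. By semialgebraic choice and stratification, there is a Nash map $c\mapsto q_c\in\Lambda'$ with $q_c(c)=0$ on some nonempty connected open semialgebraic set $U\subseteq\partial\mathcal B_D$. The set $U$ is Zariski dense in $Y$. The complex Zariski closures of the graph and of the image of this map are irreducible. Let $W$ be the latter and let $e:=\dim W$. Since $W$ lies in some $W_i$, either $e\le m-2$, or $e=m-1$ and $W$ is uniruled.

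After shrinking $U$, which does not change these closures, we may assume that $q_c$ lies in the smooth locus $W^{\rm sm}$ and that the map has rank $e$ everywhere. The image of its differential at $c$ then spans $T_{q_c}W$ over $\CC$. For fixed $c\in U$, the function $c'\mapsto q_{c'}(c)$ is non-negative on $U$ and zero at $c'=c$, so its differential vanishes there. Hence the graph lies in
\[
J:=\{(c,q)\in\CC^m\times W^{\rm sm}\mid q(c)=0,\ \ \dot q(c)=0\text{ for all }\dot q\in T_qW\},
\]
and thus in one irreducible component $J_0$ of $J$.

\emph{Step 2: $J_0$ projects into $Y$.} Let $(\dot c,\dot q)$ be tangent to $J_0$ at a smooth point $(c,q)$. Then $\dot q\in T_qW$, and differentiating $q(c)=0$ gives
\[
0=\dot q(c)+\nabla q(c)^\top\dot c=\nabla q(c)^\top\dot c .
\]
On the graph we have $\nabla q(c)\ne0$, because $q$ is concave and $q(c)<q(0)$. So $\nabla q(c)\neq0$ on a dense open subset of $J_0$, where the projection to $\CC^m$ has rank less than $m$. The closure of the image of $J_0$ is therefore a proper irreducible subvariety of $\CC^m$. It contains $Y$, so it equals $Y$.

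\emph{Step 3: curves of small gonality.} Remove the other components of $J$ from $J_0$ and call the result $J_1$. It is irreducible, open in $J$, and dominates both $Y$ and $W$. Each fibre $J_q\subseteq\CC^m$ of $J$ over $W^{\rm sm}$ is the zero set of $e+1\le m$ polynomials of degree at most two. By B\'ezout's inequality, the degrees of its components sum to at most $2^m$. The fibre of $J_1$ over $q$ is an open subset of $J_q$.

Suppose first that $\dim J_1>e$. Then for every $(c,q)\in J_1$ the point $c$ lies on a component of $J_q$ that has positive dimension and is contained in $Y$. Cutting it with hyperplanes through $c$ gives an irreducible curve in $Y$ through $c$ of degree, and hence gonality, at most $2^m$.

Suppose now that $\dim J_1=e$. As $J_1$ dominates $Y$, we have $e=m-1$, so $W$ is uniruled. Shrink $J_1$ so that $J_1\to W$ is \'etale and $J_1\to Y$ has finite fibres. The fibres over $W$ then have at most $2^m$ points. For a general $(c,q)\in J_1$ take a rational curve in $W$ through $q$. A component of its preimage through $(c,q)$ is a curve of gonality at most $2^m$, and so is its image in $Y$.

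In both cases such curves pass through a general point of $Y$, as required.
\qed

\begin{theorem}[Sharp thresholds]\label{thm:sharp}
Let $m\ge2$, and allow families of arbitrary degree.
\begin{itemize}
\item[(a)] Every convex semialgebraic subset of $\R^m$ is the coercivity region of a borderline family of defect $\delta$ if and only if $\delta\ge m$.
\item[(b)] Every convex semialgebraic subset of $\R^m$ is the coercivity region of an affine family in $n$ variables if and only if $n\ge m+1$.
\end{itemize}
Below these thresholds, the ball $\mathcal B_D$ with even $D\ge2^m+m$ is not even the closure of a coercivity region. In (a) this holds whatever the number of variables.
\end{theorem}

\proof Sufficiency follows from Theorem \ref{thm:univ}(a) and (b). Indeed, adding the square of a new variable preserves the coercivity region and raises both $n$ and $\delta$ by one.

Suppose that a family with $\delta<m$, or with $n\le m$, has a coercivity region with closure $\mathcal B_D$. The region is convex, so it contains the interior of $\mathcal B_D$. By Theorem \ref{thm:quad} a thin set describes it, contradicting Lemma \ref{lem:ball}.
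\qed

\section{Final remarks}\label{sec:fin}

For the circuit polynomials in Theorem \ref{thm:known}(b), a single strict inequality characterizes coercivity. Once lower-order terms are added, the borderline case requires convex quadratic inequalities in their coefficients, and up to closure nothing more. Once $m$ further variables are added, it contains every convex semialgebraic condition on $m$ parameters. In particular, Theorem \ref{thm:univ}(d) and the examples of \cite{Sch} give a borderline family of sextics whose coercivity region is compact and has no semidefinite representation.

The results also bear on the comparison of cones proposed in \cite{BSe}. Finite-dimensional affine sections of the cones of non-negative polynomials and of sums of squares are closed. Those of the cone of everywhere positive polynomials are intersections of open half-spaces. The second region in Example \ref{ex:small} is of neither kind. By Theorem \ref{thm:univ}(c), the coercivity regions of quartics obey no restriction beyond being convex and semialgebraic.

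Two questions remain open. We have not decided whether degree six can be lowered to four in Theorem \ref{thm:univ}(d). Moreover, for $0<\delta<m$, Theorem \ref{thm:quad} gives only a necessary condition on coercivity regions, and it would be interesting to know exactly which sets occur in that range.

\end{document}
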